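# Folding the Normal Distributions Indistinguishability Spectrum, and its Application to Near-Optimal Private Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indistinguishability spectrum $\delta_{X,Y}(\varepsilon)$ of two Gaussians, computed by Wei, Lu, Magdon-Ismail and Zikas, depends on which of the two is named first. In general $X$ is wider than $Y$ along some principal axes and narrower along others.

> *What happens to the spectrum when the two Gaussians are exchanged along some of these axes?*

We prove a *folding theorem*: for arbitrary means and every $\varepsilon\ge0$, the spectrum is largest when $X$ is the wider on every axis. We deduce that $\delta_{X,Y}\ge\delta_{Y,X}$ for all means exactly when the covariance of $X$ dominates that of $Y$. The proof rests on an exact formula, which writes the spectrum as an average of mountain-pass heights of explicit harmonic functions.

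As an application, we determine up to a factor $4/3$ and a lower-order additive term how much Gaussian noise random projection needs, on every database and along every eigenvector. Our mechanism keeps the whole privacy curve of ridge regularization. It adds at most $2/5$ of the ridge's noise variance, adds none along large eigenvalues, and spends no privacy budget on finding them.

## 1 Introduction

For random variables $X,Y$ and $\varepsilon\ge0$, the *indistinguishability* (IS), or hockey-stick divergence, is
$$\delta_{X,Y}(\varepsilon)=\sup_{\mathcal S}\bigl(\Pr[X\in\mathcal S]-e^\varepsilon\Pr[Y\in\mathcal S]\bigr).$$
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ whenever $D'$ arises from $D$ by adding or removing a row. Each neighboring pair must therefore be checked in both orders.

Wei et al. [20] study mechanisms whose output is Gaussian with data-dependent mean and covariance. Their NDIS lemma expresses the IS of any one pair through generalized $\chi^2$ distributions. A privacy proof must also *compare* pairs, and their tools for this require Loewner-comparable covariances. One of these tools [20, Lemma 3] asserts that, when the means agree, naming the wider Gaussian first gives the larger IS.

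A general Gaussian pair is a product of $d$ one-dimensional pairs, each of which can be put in either order. This gives $2^d$ orientations.

**Q1.** *Is one orientation of a Gaussian pair the least private for all $\varepsilon\ge0$?*

The question cannot be settled one coordinate at a time, because an inequality between spectra on $\varepsilon\ge0$ need not survive products. For example, $\delta_{X,Y}\ge\delta_{Y,X}$ for $X\sim\mathrm{Ber}(1/2)$ and $Y\sim\mathrm{Ber}(1/4)$, but the curves cross for two independent copies [11].

Q1 matters for the main application in [20], Gaussian random projection (RP). There RP is made private by a ridge, which adds the same noise in every direction. Yet along a large eigenvalue of $D^\top D$, the randomness of RP already hides each record.

**Q2.** *How much noise does RP need on a given database, in a given direction?*

Reducing the noise along large eigenvalues makes neighboring covariances incomparable. Our answer to Q2 therefore goes through Q1.

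### 1.1 Our Contributions

**A minimax formula for the IS.** We attach to each Gaussian pair a family of harmonic functions on the upper half-plane, with explicit boundary values. The IS is an average of their mountain-pass heights (Lemma 1). Two spectra can then be compared by comparing boundary values, possibly after a reflection (Theorem 1).

**The folding theorem.** We answer Q1 affirmatively in every dimension and for arbitrary means (Theorem 2). The case of equal means and comparable covariances is [20, Lemma 3]. The proof given there has a gap (Section 4.2), so we also supply the missing half of the privacy proof for RP in that paper.

**Near-optimal noise on every database.** Let $\lambda$ be the threshold defined in Figure 1, which is smaller than the ridge of [20]. Along an eigenvector of $D^\top D$ with eigenvalue $x$, we add noise of variance
$$\eta(x)=\frac{2(\lambda-x)^2}{5\lambda-2x}\quad(0\le x<\lambda),\qquad \eta(x)=0\quad(x\ge\lambda).\tag{1}$$
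This mechanism obeys the privacy curve of [20] at every $\varepsilon\ge0$ (Theorem 3). Up to a lower-order term, every way of making RP private by independent Gaussian noise must add variance at least $\frac34\eta(x)$ in that direction (Theorem 4).

## 2 Related Work

**Distances between Gaussians.** The total variation distance between Gaussians has been bounded up to constants [8] and approximated algorithmically [5]. The IS is evaluated in [20]. Butucea et al. [7] compare Gaussian density ratios in the convex order; monotonicity of this kind is the familiar side of Theorem 1(a). Extremal and majorization results for tails of Gaussian quadratic forms appear in [19, 9]. To our knowledge, the minimax formula and the folding theorem are new.

**Adding versus removing a record.** For subsampled mechanisms, removal is the harder direction for a single release [21]. The same holds in Rényi divergence for the subsampled Gaussian mechanism [15]. Lebeda et al. [11] show that composition can destroy this ordering of spectra. These works concern mixtures, whereas our pairs are Gaussians with different covariances.

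**Random projection.** Privacy of RP was proved by Blocki et al. [6] and sharpened in [18, 12, 20]. Recent work applies it to regression [13] and to fast sketches [14]. The mechanisms with the sharpest guarantees [12, 20] add isotropic noise, which they can reduce after a private estimate of the least eigenvalue. Noise whose scale varies slowly with the data goes back to smooth sensitivity [16]. Our lower bound has the form of the smooth envelope from that paper.

**Analytic techniques.** Contour integrals for the IS underlie the saddle-point accountant [1]. Our contour is the *spine* of a Rogers function, studied by Kwaśnicki [10]. The idea of moving to the spine and then integrating by parts is his, and we reprove the special case we need. Our reflection step is a two-point rearrangement, as in [2].

## 3 Preliminaries

Let $X\sim\mathcal N(\mu_1,\Sigma_1)$ and $Y\sim\mathcal N(\mu_2,\Sigma_2)$, with $\Sigma_1,\Sigma_2\succ0$. An invertible affine map preserves the IS and brings the pair to the *normal form*
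$$X\sim\mathcal N\bigl(m,\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_d})\bigr),\qquad Y\sim\mathcal N(0,I_d).$$
Here the $e^{\ell_i}$ are the eigenvalues of $\Sigma_2^{-1}\Sigma_1$.

**Definition 1 (Signature).** For $t>0$ and $\ell_i\neq0$, let
$$w_i(t)=\Bigl(|\ell_i|-t+\frac{m_i^2}{|e^{\ell_i}-1|}\Bigr)\mathbf 1\{t<|\ell_i|\}.$$
The *signature* of $(X,Y)$ is $(W_+,W_-,\tau^2)$, where
$$W_+=\sum_{\ell_i>0}w_i,\qquad W_-=\sum_{\ell_i<0}w_i,\qquad \tau^2=\sum_{\ell_i=0}m_i^2 .$$

The functions $W_\pm$ are bounded and nonincreasing. Exchanging $X_i$ with $Y_i$ replaces $(\ell_i,m_i^2)$ by $(-\ell_i,e^{-\ell_i}m_i^2)$. This leaves $w_i$ unchanged and moves it from one sum to the other.

**Definition 2 (Fold).** The *fold* $(X^*,Y^*)$ of a pair in normal form is obtained by exchanging $X_i$ with $Y_i$ whenever $\ell_i<0$. Its signature is $(W_++W_-,0,\tau^2)$.

### 3.1 Gaussian random projection

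A database is a matrix $D\in\mathbb R^{n\times d}$, where $n$ is arbitrary and every row has norm at most a public bound $l$. RP releases $D^\top G$, where $G\in\mathbb R^{n\times r}$ has i.i.d. standard normal entries. The *RP curve* is
$$\delta_r(\varepsilon;\beta)=\delta_{\mathcal N(0,e^\beta I_r),\,\mathcal N(0,I_r)}(\varepsilon).$$
It is the IS caused by deleting a row of leverage $p=1-e^{-\beta}$, and it has a closed form in incomplete gamma functions. It is continuous and nondecreasing in $\beta\ge 0$, and runs from $0$ to $1$ [20, Lemma 4 and Proposition 4].

## 4 The Minimax Lemma and Toolbox

Let $\mathbb H$ be the open upper half-plane, with Poisson kernel $P_z(x)=\frac{\operatorname{Im}z}{\pi|z-x|^2}$. For $|x|>1$ put $t(x)=\log\frac{|x|+1}{|x|-1}$. Given a signature and $\varepsilon,q\ge0$, define
$$h_q(x)=\begin{cases}\frac12W_-(t(x))-\varepsilon,&x<-1,\\ q,&|x|<1,\\ \frac12W_+(t(x)),&x>1,\end{cases}
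\qquad U_q(z)=\frac{\tau^2}{4\pi}\operatorname{Im}z+\int_{\mathbb R}P_z(x)h_q(x)\,dx .$$
Let $\Gamma$ be the set of simple arcs that start in $(-\infty,-1)$, end in $(1,\infty)$, and otherwise lie in $\mathbb H$. Define
$$A(q)=\inf_{\gamma\in\Gamma}\ \sup_{z\in\gamma\cap\mathbb H}U_q(z).$$
The graph of $U_q$ has a plateau over $(-1,1)$ and a valley on each side. The number $A(q)$ is the height of the lowest pass between the valleys.

**Lemma 1 (Minimax lemma; proof is in Appendix A.1).** *For every Gaussian pair and every $\varepsilon\ge0$,*
$$\delta_{X,Y}(\varepsilon)=\int_0^\infty A(q)\,e^{-q}\,dq .$$

To prove this, we write the IS as an inverse Laplace transform and move the contour to its curve of steepest descent. The point of that curve where the exponent equals $-q$ turns out to be a saddle of $U_q$. Since $h_q$ is monotone on each side of the plateau, the maximum principle shows that this saddle is the lowest pass.

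As an example, suppose the means agree, $\Sigma_1\preceq\Sigma_2$, and $\varepsilon\ge\frac12\log(\det\Sigma_2/\det\Sigma_1)$. Then $h_q\le0$ off the plateau, and large semicircles give $A\equiv0$. This recovers the zero-leakage threshold of [20, Lemma 2].

### 4.1 Tool 1: Comparing Signatures

**Theorem 1 (Comparison; proof is in Appendix A.2).** *Let $(X,Y)$ and $(X',Y')$ be Gaussian pairs, possibly of different dimensions. Let their signatures be $(W_+,W_-,\tau^2)$ and $(W'_+,W'_-,\tau'^2)$, with $\tau^2\le\tau'^2$. Suppose that one of the following conditions holds pointwise:*

*(a) $W_+\le W'_+$ and $W_-\le W'_-$;*

*(b) $\max(W_+,W_-)\le W'_+$ and $W_++W_-\le W'_++W'_-$.*

*Then $\delta_{X,Y}(\varepsilon)\le\delta_{X',Y'}(\varepsilon)$ for all $\varepsilon\ge0$.*

In case (a), the second landscape lies above the first. In case (b), its right half lies above both halves of the first. We then keep the right half of a path across the second landscape and join it to its mirror image.

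The RP curve therefore bounds a general spectrum from both sides.

**Corollary 1 (Proof is in Appendix A.2).** *Let $k$ be a positive integer, $b>0$ and $\varepsilon\ge0$.*

*(a) If the means agree, $\max_i|\ell_i|\le b$ and $\sum_i|\ell_i|\le kb$, then $\delta_{X,Y}(\varepsilon)\le\delta_k(\varepsilon;b)$.*

*(b) If $d=k$ and $\sum_i\ell_i\ge kb$, then $\delta_{X,Y}(\varepsilon)\ge\delta_k(\varepsilon;b)$, whatever the means.*

Neither part assumes Loewner comparability. Both are attained by the pair that defines $\delta_k$.

### 4.2 Tool 2: The Least Private Orientation

**Theorem 2 (Folding theorem; proof is in Appendix A.3).**

*(a) For every Gaussian pair and every $\varepsilon\ge0$,*
$$\max\{\delta_{X,Y}(\varepsilon),\delta_{Y,X}(\varepsilon)\}\le\delta_{X^*,Y^*}(\varepsilon).$$

*(b) If $W_+\ge W_-$, then $\delta_{X,Y}(\varepsilon)\ge\delta_{Y,X}(\varepsilon)$ for all $\varepsilon\ge0$.*

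*(c) Fix $\Sigma_1,\Sigma_2$. Then $\delta_{X,Y}(\varepsilon)\ge\delta_{Y,X}(\varepsilon)$ for all means and all $\varepsilon\ge0$ if and only if $\Sigma_1\succeq\Sigma_2$.*

The folds of all $2^d$ orientations have the same signature, so part (a) answers Q1.

Part (c) applies to the Bayesian logistic regression and Gaussian process examples of [20], where a new record moves the mean and shrinks the covariance. For these algorithms, a proof or an audit needs only the order that names the smaller database first.

**Relation to Lemma 3 of [20].** The argument printed there treats its radial functions $g_d$ and $h_d$ as nondecreasing in variables in which they are nonincreasing. It concludes that $\delta_{X,Y}\ge\delta_{Y,X}$ holds separately along each direction of the sphere, and this is false. Take $\Sigma_1=\operatorname{diag}(\rho,1)$, $\Sigma_2=I_2$ and $0\le\varepsilon<\frac12\log\rho$. The direction $e_2$ contributes $0$ to $\delta_{X,Y}$ and $1-e^\varepsilon/\sqrt\rho>0$ to $\delta_{Y,X}$. The statement of that lemma is true by Theorem 2(c).

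## 5 Random-Projection DP Mechanisms via Folding

### 5.1 Construction

Our mechanism applies the function (1) to the Gram matrix. Beyond RP itself, it needs that matrix and its eigendecomposition.

> **Input:** A database $D$, its public row bound $l$, a target dimension $r$, and parameters $\varepsilon\ge0$, $\delta\in(0,1)$.
>
> **Output:** A matrix in $\mathbb R^{d\times r}$.
>
> 1. Let $\beta$ be the largest number with $\delta_r(\varepsilon;\beta)\le\delta$. Set $\lambda=l^2/\beta$.
> 2. Diagonalize $D^\top D=\sum_ix_iu_iu_i^\top$. Set $N=\sum_i\eta(x_i)u_iu_i^\top$.
> 3. Return $D^\top G+N^{1/2}G'$, where $G,G'$ are independent standard Gaussian matrices.
>
> **Figure 1.** The spectral mechanism $\mathcal M_{\rm spec}$.

From now on, $\beta$ and $\lambda$ have the values in Step 1. The largest leverage allowed in [20] is $p^\star=1-e^{-\beta}$, so $\beta\approx p^\star$ when either is small. The ridge used there is $l^2/p^\star>\lambda$.

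The output has i.i.d. columns with law $\mathcal N(0,F(D^\top D))$, where $F(x)=x+\eta(x)$. A new row changes the eigenvectors of $D^\top D$ as well as its eigenvalues. The next lemma controls both effects with no dependence on the dimension.

**Lemma 2 (Stability; proof is in Appendix B.1).** *Let $S\succeq0$ and $v\in\mathbb R^d$. If the $e^{\ell_i}$ are the eigenvalues of $F(S)^{-1}F(S+vv^\top)$, then $\sum_i|\ell_i|\le\|v\|^2/\lambda$.*

The $\ell_i$ can have both signs, which is why we need folding. A spectral rule that preserves the Loewner order cannot improve on a ridge.

**Proposition 1 (Proof is in Appendix B.2).** *Let $f$ be continuous and operator monotone on $[0,\infty)$, with $f(x)\ge x$. If releasing $r$ i.i.d. samples of $\mathcal N(0,f(D^\top D))$ is $(\varepsilon,\delta)$-DP, then for all $x\ge 0$,*
$$f(x)-x\ge \frac{l^2}{e^\beta-1}>\lambda-\frac{l^2}2 .$$

### 5.2 Privacy and Utility Analysis

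**Theorem 3 (Privacy; proof is in Appendix B.1).** *For all neighbors $D,D'$, in either order, and all $\varepsilon'\ge0$,*
$$\delta_{\mathcal M_{\rm spec}(D),\mathcal M_{\rm spec}(D')}(\varepsilon')\le\delta_r(\varepsilon';\beta).$$
*In particular, $\mathcal M_{\rm spec}$ is $(\varepsilon,\delta)$-DP.*

We measure utility by how much the output of RP is perturbed. A *Gaussian lifting* of RP is a mechanism $\mathcal M(D)=D^\top G+\Xi(D)$, where $\Xi(D)$ is a Gaussian matrix independent of $G$. Its mean and its $dr\times dr$ covariance may be arbitrary functions of $D$. For a unit vector $u$, put
$$\operatorname{noise}_{\mathcal M}(D,u)=\tfrac1r\,\mathbb E\|\Xi(D)^\top u\|^2 .$$

**Theorem 4 (Instance optimality; proof is in Appendix B.2).** *Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP Gaussian lifting of RP. For every $D$ and every unit vector $u$, with $x=\|Du\|^2$,*
$$\operatorname{noise}_{\mathcal M}(D,u)\ \ge\ \max_{k\in\{0,1,2,\dots\}}e^{-k\beta}(x+kl^2)-x .\tag{2}$$
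*Consequently, for every unit eigenvector $u$ of $D^\top D$,*
$$\operatorname{noise}_{\mathcal M_{\rm spec}}(D,u)\le\tfrac43\operatorname{noise}_{\mathcal M}(D,u)+\tfrac13\beta^2\lambda .$$

For (2), we append $k$ copies of the row $lu^\top$. The variance along $u$ is then at least $x+kl^2$. By Corollary 1(b), each appended row can raise its geometric mean across the columns by a factor of at most $e^\beta$.

The competitor in Theorem 4 may be designed for the particular $D$ and $u$. Two further consequences of (2) are worth recording.

- At $x=0$ the bound is at least $(1-\beta^2/4)\lambda/e$. As $\beta\to0$, our largest noise variance $2\lambda/5$ is thus within $9\%$ of the best possible.
- By the term $k=1$, no Gaussian lifting is noiseless where $x\le\lambda-l^2/2$. Ours is noiseless along every eigenvector with $x\ge\lambda$.

**Comparison with ridge and Propose–Test–Release.** The tested mechanisms of [12, 20] choose a target at least $l^2/p^\star$ and subtract a private lower bound on the least eigenvalue $x_{\min}$. Their ridge is random, so we compare with them directly, on the event that the test does not fail.

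| Mechanism | Noise variance along an eigenvector with eigenvalue $x$ |
|---|---|
| Ridge [20] | more than $\lambda$ |
| Tested ridge [12, 20] | at least $(\lambda-x_{\min})_+$ |
| $\mathcal M_{\rm spec}$ | $\eta(x)\le\frac25(\lambda-x)_+$ |
| Any private Gaussian lifting | at least $\frac34\eta(x)-\frac14\beta^2\lambda$ |

On every database, our noise covariance is at most $2/5$ of either ridge in the Loewner order. If one eigenvalue is $0$ and the others exceed $\lambda$, our total noise variance is smaller by a factor of at least $5d/2$.

**Limitations.** A public ridge can be subtracted to give an unbiased estimate of $D^\top D$. Our $N$ is not public, so the sample covariance of the output keeps a bias $N$, confined to the eigenvalues below $\lambda$. Theorem 4 does not cover non-Gaussian noise, and we do not claim that the constant $4/3$ is optimal.

## A Missing Proofs for the Toolbox

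### A.1 Proof for Lemma 1

**Step 0: Reductions.** Let $\theta(z)=\frac1\pi\arg\frac{z-1}{z+1}\in(0,1)$. This is the Poisson integral of the indicator of $(-1,1)$, so $U_{q'}-U_q=(q'-q)\theta$.

Since $h_0\le0$ near $[-1,1]$, arcs close to that interval give $A(0)\le0$. Since $h_0\ge0$ on $(1,\infty)$, the right end of any arc gives $A(0)\ge0$. Hence
$$A(0)=0,\qquad 0\le A(q')-A(q)\le q'-q\quad(q'\ge q).\tag{3}$$

Append a coordinate with $\ell=0$ and mean $s$. As $s\to0$, the new IS tends to the old one. The new $A(q)$ decreases to the old one, because each arc is bounded. By (3) and dominated convergence, we may therefore assume $\tau^2>0$.

Also, $A(q)$ is $1$-Lipschitz in $\varepsilon$. Both sides of the lemma are thus continuous in $\varepsilon$, and we may exclude one value of $\varepsilon$.

**Step 1: The cumulant function.** Let $L=\log(p_X/p_Y)$ and $K(z)=\log\mathbb E\,e^{(1+z)L(Y)/2}$. Put
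$$a_i=\tanh(\ell_i/2),\qquad c_i=\frac{m_i^2}{1+e^{\ell_i}} .$$
The function $K$ is finite on the open interval $J=\{x:a_ix<1\text{ for all }i\}$, which contains $[-1,1]$. A Gaussian integral gives
$$K(z)=\sum_i\Bigl[k(a_i,z)+\frac{c_i(z^2-1)}{4(1-a_iz)}\Bigr],$$
where
$$k(a,z)=\frac{1-z}4\log(1+a)+\frac{1+z}4\log(1-a)-\frac12\log(1-az).$$
We have $k(0,z)=0$ and $\partial_ak=\frac{a(z^2-1)}{2(1-a^2)(1-az)}$. Therefore
$$K(z)=(z^2-1)\int\frac{\sigma(da)}{1-az}.\tag{4}$$
Here coordinate $i$ contributes to the measure $\sigma$ the density $\frac{|a|}{2(1-a^2)}$ between $0$ and $a_i$, and an atom of mass $c_i/4$ at $a_i$. In particular $\sigma(\{0\})=\tau^2/8$. Formula (4) continues $K$ holomorphically to $\mathbb H$.

Put $\Psi(z)=K(z)-\varepsilon(z-1)/2$. Define $\Phi_q$ on $\mathbb H$ by
$$\pi\Phi_q(z)=q\log\frac{z-1}{z+1}-\varepsilon\log(z+1)+\frac{\tau^2}4z-2\int_{a\ne0}\frac{\log(1-az)}a\,\sigma(da).$$
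The function $-\frac1{\pi a}\arg(1-az)$ is the Poisson integral of $|a|^{-1}\mathbf 1\{ax>1\}$. The substitution $a=\tanh(\ell/2)$ and the identity $c_i/|a_i|=m_i^2/|e^{\ell_i}-1|$ give
$$2\int_{ax>1}\frac{\sigma(da)}{|a|}=\tfrac12W_\pm(t(x))\qquad(\pm x>1).$$
It follows that
$$U_q=\operatorname{Im}\Phi_q,\qquad \Phi_q'(z)=\frac2\pi\cdot\frac{q+\Psi(z)}{z^2-1}.\tag{5}$$

**Step 2: The curve of steepest descent.** On $J$, the function $\Psi$ is strictly convex. It tends to $+\infty$ at both ends of $J$: at a finite end because of the logarithm, and at an infinite end because $\tau^2>0$.

Let $z_0$ be its minimizer and let $q_0=-\Psi(z_0)$. From $\Psi(-1)=\varepsilon\ge0=\Psi(1)$ we get $z_0>-1$ and $q_0\ge0$. We exclude the one value of $\varepsilon$ for which $z_0=1$.

Subtracting from $\frac{z^2-1}{1-az}$ its tangent line at $z_0$ leaves $\frac{(1-a^2)(z-z_0)^2}{(1-az_0)^2(1-az)}$. Hence
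$$\Psi(z_0+w)=-q_0+\int\frac{w^2}{1-bw}\,\nu(db),\tag{6}$$
where $\nu$ is the image of $\frac{1-a^2}{(1-az_0)^3}\sigma(da)$ under $b=a/(1-az_0)$. The measure $\nu$ is finite, is carried by a compact interval $[b_-,b_+]\ni0$, and has $\nu(\{0\})=\tau^2/8$. On each compact subset of $[b_-,b_+]\setminus\{0\}$, it dominates a positive multiple of Lebesgue measure.

Write $w=Re^{i\phi}=\xi+iy$ with $0<\phi<\pi$. Then $\operatorname{Im}\Psi=yH(\xi,R)$, where
$$H(\xi,R)=\int\frac{2\xi-bR^2}{1-2b\xi+b^2R^2}\,\nu(db),\qquad \partial_\xi H=\int\frac{2\,\nu(db)}{|1-bw|^4}>0 .$$
As $\xi\uparrow R$, monotone convergence gives $H\to\int\frac{R(2-bR)}{(1-bR)^2}\nu(db)$. If $b_+R<1$, this limit is positive. Otherwise it is $+\infty$, because of the singularity at $b=1/R$. Symmetrically, the limit as $\xi\downarrow-R$ is negative.

So each semicircle contains exactly one point $z_0+Re^{i\phi(R)}$ at which $\Psi$ is real. The function $\phi(R)$ is smooth by the implicit function theorem. At this point,
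$$\operatorname{Re}(w\Psi')=\partial_\phi\operatorname{Im}\Psi=-y^2\partial_\xi H<0 .$$
The derivative of $\Psi$ along the curve is the real number $v=w\Psi'\cdot(1/R+i\phi')$. The real part of $v/(1/R+i\phi')$ has the sign of $v$, so $v<0$.

In the sector $\pi/3\le\phi\le2\pi/3$ we have $|1-bw|\ge\frac{\sqrt3}2\max(1,|b|R)$. By (6), $\Psi/w^2\to\tau^2/8$ uniformly in the sector as $R\to\infty$. For large $R$, therefore, $\operatorname{Im}\Psi$ has opposite signs on its two edges, and the curve lies inside it. Moreover, $\operatorname{Re}\Psi\le-\tau^2R^2/20$ throughout that part of the sector.

Thus $\Psi$ decreases from $-q_0$ to $-\infty$ along the curve. For $q>q_0$, let $\zeta_q$ be the point of the curve at which $\Psi=-q$. By (5), $\zeta_q$ is a critical point of $U_q$.

**Step 3: The IS as an integral along the curve.** For $\alpha_0>0$ with $\alpha_0\neq1$, the residue theorem gives
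$$\frac1{2\pi i}\int_{\operatorname{Re}\alpha=\alpha_0}\frac{e^{\alpha L-(\alpha-1)\varepsilon}}{\alpha(\alpha-1)}\,d\alpha=(e^L-e^\varepsilon)_+-e^L\,\mathbf 1\{\alpha_0<1\}.$$
Put $\alpha=(1+z)/2$, $\alpha_0=(1+z_0)/2$ and $\theta_0=\mathbf 1\{z_0<1\}$. We take expectations under $Y$, which absolute convergence permits, and use conjugate symmetry. This gives
$$\delta_{X,Y}(\varepsilon)=\theta_0+\frac1\pi\operatorname{Im}\int_{z_0}^{z_0+i\infty}\frac{2e^{\Psi(z)}}{z^2-1}\,dz .$$

By Cauchy's theorem we may replace the ray by the curve $\zeta_q$. Small connecting arcs around $z_0$ contribute nothing in the limit, since the integrand is holomorphic there. Large ones contribute nothing by the sector estimate.

On the curve, $e^\Psi=e^{-q}$ is real and $\frac1\pi\operatorname{Im}\frac{2\,dz}{z^2-1}=d\theta$. Also $\theta(\zeta_q)\to\theta_0$ as $q\downarrow q_0$. Integration by parts yields
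$$\delta_{X,Y}(\varepsilon)=\theta_0(1-e^{-q_0})+\int_{q_0}^\infty\theta(\zeta_q)e^{-q}\,dq .\tag{7}$$

**Step 4: The critical point is the lowest pass.** Fix $q>q_0$, drop it from the notation, and put $\kappa=U(\zeta)$. We show that $A=\kappa$. Let $E$ be the finite set consisting of $\pm1$ and the jumps of $h$. The function $U$ extends continuously to $\mathbb R\setminus E$, with values $h$.

In a conformal coordinate $g$ centered at $\zeta$, we have $U-\kappa=\operatorname{Im}g^j$ for some $j\ge2$. So there are four short arcs $\gamma_1,\dots,\gamma_4$ leaving $\zeta$, in cyclic order, on which $U-\kappa$ has signs $-,+,-,+$. Let $V_i$ be the component of $\{U\ne\kappa\}$ that contains $\gamma_i\setminus\{\zeta\}$.

*Each arc extends to the boundary.* Suppose first that $U$ is unbounded on $V_i$. The difference $U-\frac{\tau^2}{4\pi}\operatorname{Im}z$ is bounded, so $V_i$ is a positive component and contains a half-plane $\{\operatorname{Im}z>y_0\}$. We extend $\gamma_i$ within $V_i$ to $x_i=\infty$.

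Now suppose $U$ is bounded on $V_i$. A bounded harmonic function on a subdomain of $\mathbb H$ vanishes if it tends to $0$ at all but finitely many boundary points [17, Theorem 3.6.9]. Since $U-\kappa$ does not vanish on $V_i$, there is a real point $x_i\in\partial V_i\setminus E$ at which $h-\kappa$ has strictly the sign of $V_i$. A half-disc around $x_i$ then lies in $V_i$, and we extend $\gamma_i$ within $V_i$ to $x_i$. In both cases we take the extended arc to be simple.

*The endpoints interlace.* Suppose $V_1=V_3$. Then initial pieces of $\gamma_1$ and $\gamma_3$ can be closed up to a Jordan curve in $\mathbb H$ on which $U\le\kappa$. This curve encloses an initial piece of $\gamma_2$ or of $\gamma_4$, contrary to the maximum principle.

So $V_1\ne V_3$, and $\gamma_1\cup\gamma_3$ is a simple arc with distinct real endpoints that separates $\gamma_2$ from $\gamma_4$. After relabeling,
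$$x_1<x_2<x_3,\qquad x_4\notin[x_1,x_3],\qquad h(x_2)>\kappa>\max\{h(x_1),h(x_3)\}.$$
The function $h$ is nonincreasing on $(-\infty,-1)$, constant on $(-1,1)$, and nondecreasing on $(1,\infty)$. These inequalities therefore force $x_1<-1<x_2<1<x_3$.

*The two bounds.* The arc $\gamma_1\cup\gamma_3$ belongs to $\Gamma$, so $A\le\kappa$.

On $\gamma_2\cup\gamma_4$ we have $U\ge\kappa$. If $x_4$ is finite, then $h\ge h(x_4)>\kappa$ on the real ray leading outward from $x_4$. Thus $U>\kappa$ near that ray, and we can divert $\gamma_4$ to infinity just above it. In either case there is a curve in $\mathbb H$ from $(-1,1)$ to infinity on which $U\ge\kappa$. Every arc of $\Gamma$ meets this curve, so $A\ge\kappa$.

**Step 5: Conclusion.** For $q>q_0$ we have $A(q)=U_q(\zeta_q)$. Since $\zeta_q$ is critical, differentiating gives $A'(q)=\theta(\zeta_q)$.

The function $h_q$ vanishes on $J\cap(1,\infty)$, so letting $q\downarrow q_0$ gives $A(q_0)=h_{q_0}(z_0)=\theta_0q_0$. Because $\theta_0\in\{0,1\}$, (3) forces $A(q)=\theta_0q$ on $[0,q_0]$. Now (7) reads
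$$\delta_{X,Y}(\varepsilon)=\int_0^\infty A'(q)e^{-q}\,dq=\int_0^\infty A(q)e^{-q}\,dq.\qquad\square$$

### A.2 Proofs for Theorem 1 and Corollary 1

**Theorem 1.** Fix $\varepsilon,q\ge0$. Write $h,U,A$ for the first pair and $\tilde h,\tilde U,\tilde A$ for the second. By Lemma 1, it suffices to show $A\le\tilde A$. In case (a) this holds because $U\le\tilde U$.

In case (b), the hypotheses and $\varepsilon\ge0$ give, for $x>0$ with $x\ne1$,
$$\max\{h(x),h(-x)\}\le\tilde h(x),\qquad h(x)+h(-x)\le\tilde h(x)+\tilde h(-x).$$
Let $\operatorname{Re}z\ge0$, and put $p=P_z(x)$ and $p'=P_z(-x)$, so that $p\ge p'>0$. For either choice of sign,
$$p\,h(\pm x)+p'h(\mp x)=(p-p')h(\pm x)+p'\bigl(h(x)+h(-x)\bigr)\le p\,\tilde h(x)+p'\tilde h(-x).$$
Integrating over $x>0$ and using $\tau^2\le\tau'^2$, we obtain
$$\max\{U(z),U(-\bar z)\}\le\tilde U(z)\qquad(\operatorname{Re}z\ge0).\tag{8}$$

Given $\gamma\in\Gamma$, keep its part from the last visit to the imaginary axis onward. Join this part to its mirror image in that axis. The result belongs to $\Gamma$, and by (8) it satisfies $U\le\sup_\gamma\tilde U$ throughout. Hence $A\le\tilde A$. $\square$

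**Corollary 1.** The pair defining $\delta_k(\cdot\,;b)$ has signature $(k(b-t)_+,0,0)$. In case (a), $\tau^2=0$ and
$$W_+(t)+W_-(t)=\sum_i(|\ell_i|-t)_+\le(1-t/b)_+\sum_i|\ell_i|\le k(b-t)_+ ,$$
so Theorem 1(b) applies. In case (b), $W_+(t)\ge\sum_i(\ell_i-t)_+\ge k(b-t)_+$, so Theorem 1(a) applies with the roles of the two pairs reversed. $\square$

### A.3 Proof for Theorem 2

The pairs $(X,Y)$, $(Y,X)$ and $(X^*,Y^*)$ have signatures
$$(W_+,W_-,\tau^2),\qquad (W_-,W_+,\tau^2),\qquad (W_++W_-,0,\tau^2).$$
Parts (a) and (b) are therefore instances of Theorem 1(b). If $\Sigma_1\succeq\Sigma_2$, then $W_-=0$ for all means, which gives sufficiency in (c).

For necessity, suppose $\ell_1<0$. Take $m=Me_1$ and let $M\to\infty$. In probability,
$$L(X)/M^2\to\tfrac12,\qquad -L(Y)/M^2\to\tfrac12e^{-\ell_1}>\tfrac12 .$$
Choose $\varepsilon=cM^2$ with $c$ strictly between these limits. Then
$$\delta_{X,Y}(\varepsilon)=\mathbb E\bigl(1-e^{\varepsilon-L(X)}\bigr)_+\to0,\qquad \delta_{Y,X}(\varepsilon)=\mathbb E\bigl(1-e^{\varepsilon+L(Y)}\bigr)_+\to1.\qquad\square$$

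## B Missing Proofs for Random Projection

### B.1 Privacy analysis

**Lemma 2.** By scaling, assume $\lambda=1$. Then $F(x)=\frac{2+x}{5-2x}$ for $x\le1$, and $F(x)=x$ for $x\ge1$. This function is positive and $C^1$ on $(-2,\infty)$.

Put $B_u=F(S+uvv^\top)$ for $0\le u\le1$, and $T_u=B_u^{-1/2}\dot B_uB_u^{-1/2}$. Writing $\|\cdot\|_*$ for the nuclear norm, we first show
$$\|T_u\|_*\le\|v\|^2.\tag{9}$$

Work in an eigenbasis of $S+uvv^\top$, with eigenvalues $x_i$. The Daleckii–Krein formula for the derivative of a $C^1$ matrix function [3, Theorem V.3.3] gives
$$(T_u)_{ij}=\frac{F(x_i)-F(x_j)}{x_i-x_j}\cdot\frac{v_iv_j}{\sqrt{F(x_i)F(x_j)}},$$
where the first quotient is $F'(x_i)$ if $x_i=x_j$. Put
$$s_i=(1-x_i)_+,\qquad t_i=(x_i-1)_+,\qquad P_i=1-\tfrac13s_i+t_i,\qquad Q_i=1+\tfrac23s_i ,$$
so that $F(x_i)=P_i/Q_i$. If $x_i$ and $x_j$ lie on the same side of $1$, the divided difference of $F$ is $1/(Q_iQ_j)$. If $x_i<1<x_j$, it is
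$$\frac1{Q_iQ_j}\Bigl(1+\frac23\cdot\frac{s_it_j}{s_i+t_j}\Bigr).$$

Define vectors $f$, $a(y)$ and $b(y)$ by
$$f_i=\frac{v_i}{\sqrt{P_iQ_i}},\qquad a_i(y)=f_is_ie^{-s_iy},\qquad b_i(y)=f_it_ie^{-t_iy}.$$
Then
$$T_u=ff^\top+\frac23\int_0^\infty\bigl(ab^\top+ba^\top\bigr)\,dy .$$
Since $\frac43\|a\|\|b\|\le\frac29\|a\|^2+2\|b\|^2$, we get
$$\|T_u\|_*\le\sum_if_i^2\bigl(1+\tfrac19s_i+t_i\bigr).$$
Finally, $s_it_i=0$ and $s_i\le1$, so
$$P_iQ_i=1+\tfrac13s_i-\tfrac29s_i^2+t_i\ge1+\tfrac19s_i+t_i .$$
This proves (9).

It remains to integrate (9). This is a standard length inequality [4, Chapter 6], which we prove directly. Put $C_u=B_0^{-1/2}B_uB_0^{-1/2}$ and $g(x)=(\log^2x+c)^{1/2}$ with $c>0$. The symmetric matrix $C_u^{-1/2}\dot C_uC_u^{-1/2}$ has the same eigenvalues as $T_u$, and $|xg'(x)|\le1$. Hence
$$\frac d{du}\operatorname{tr}g(C_u)=\operatorname{tr}\bigl(C_ug'(C_u)\cdot C_u^{-1/2}\dot C_uC_u^{-1/2}\bigr)\le\|v\|^2 .$$
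Integrate over $[0,1]$ and let $c\to0$. $\square$

**Theorem 3.** By Lemma 2, the covariances of one output column on two neighbors satisfy $\sum_i|\ell_i|\le l^2/\lambda=\beta$, in either order. For the whole output, each $\ell_i$ is repeated $r$ times and the means vanish. Apply Corollary 1(a) with $k=r$ and $b=\beta$. $\square$

### B.2 Utility analysis

**Theorem 4.** Let $D_k$ be $D$ with $k$ copies of the row $lu^\top$ appended. Let $C_k$ be the covariance of the Gaussian vector $Z_k=\mathcal M(D_k)^\top u\in\mathbb R^r$. Independence of the noise gives $C_k\succeq(x+kl^2)I_r$. Post-processing gives $\delta_{Z_{k+1},Z_k}(\varepsilon)\le\delta<1$.

Every $C_k$ is nonsingular. This is clear for $k\ge1$, and a singular $C_0$ would make the laws of $Z_0$ and $Z_1$ mutually singular. By Corollary 1(b) and the maximality of $\beta$,
$$\det C_{k+1}\le e^{r\beta}\det C_k .\tag{10}$$
Therefore
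$$x+\operatorname{noise}_{\mathcal M}(D,u)\ge\tfrac1r\operatorname{tr}C_0\ge(\det C_0)^{1/r}\ge e^{-k\beta}(\det C_k)^{1/r}\ge e^{-k\beta}(x+kl^2),$$
which is (2).

Along an eigenvector, our noise is $\eta(x)$, so there is nothing more to prove when $x\ge\lambda$. Otherwise write $x=\lambda(1-s)$ with $0<s\le1$. Then $\eta(x)=\lambda\frac{2s^2}{3+2s}$.

Choose $k\ge0$ such that $y=k\beta-s$ satisfies $|y|\le\beta/2$. Then $x+kl^2=\lambda(1+y)\ge0$, and $e^{-y}\ge1-y$ gives
$$e^{-k\beta}(x+kl^2)=\lambda e^{-s}e^{-y}(1+y)\ge\lambda e^{-s}(1-\beta^2/4).$$
Using $e^{-s}\ge\frac{2-s}{2+s}$, we conclude that
$$\operatorname{noise}_{\mathcal M}(D,u)+\frac{\beta^2\lambda}4\ \ge\ \lambda(e^{-s}-1+s)\ \ge\ \frac{\lambda s^2}{2+s}\ \ge\ \frac34\,\eta(x).\qquad\square$$

**Proposition 1.** A continuous, nonnegative, operator monotone function on $[0,\infty)$ is concave [3, Theorem V.2.5]. So $f(x)-x$ is concave and nonnegative on a half-line, and is therefore nondecreasing.

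The mechanism is a Gaussian lifting of RP. Apply (10) with $k=0$ to a database whose Gram matrix is $0$. This gives
$$e^\beta f(0)\ge f(l^2)\ge f(0)+l^2 .$$
Hence $f(x)-x\ge f(0)\ge l^2/(e^\beta-1)$. The remaining inequality follows from $\frac1{e^\beta-1}>\frac1\beta-\frac12$. $\square$
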